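# Interpolation Beyond Pairs: Sharp Limits for Sparse Wasserstein Barycenters of Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation on Wasserstein geodesics looks for a worst-case barycenter among pairs of classes, leaving most of the simplex of weights unexplored. We determine how much is recovered by mixing $k$ classes at a time. The classes are nondegenerate Gaussians whose covariances satisfy $G\preceq\Sigma_i\preceq\kappa G$ for some matrix $G$. Put $\Lambda=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, and let $\sigma$ be the root-mean-square distance from the classes to a given barycenter.

(1) In every dimension, some barycenter of $k$ classes lies within squared distance $e^{3\Lambda/k}\Lambda^2\sigma^2/k$ of the given one.

(2) High-dimensional examples show that no choice of $k$ classes and weights can guarantee less than $\Lambda^2\sigma^2/(k+3\Lambda^2)$. Reaching accuracy $\varepsilon\sigma$, for $\varepsilon\le1/2$, therefore takes $\Lambda^2(\varepsilon^{-2}+O(1))$ classes in the worst case. The same leading constant governs the worst-case value of a Lipschitz loss.

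(3) For $\kappa=k^2$, an error of order $\sigma$ already occurs in dimension $O(k^4)$.

## 1 Introduction

Interpolating training distributions produces data on which a model may fail, and training on such data can improve robustness. Zhu et al. (2023) formulate this idea as a search for the Wasserstein barycenter of the classes with the largest loss. To keep the computation manageable, they interpolate only two classes at a time, and they leave multi-marginal barycenters for future work. Their search visits the edges of the simplex of weights. The natural improvement is to visit faces spanned by $k$ classes. This raises a quantitative question: *how many classes must be mixed before the search sees the whole simplex?*

In the Gaussian model analyzed by Zhu et al., the classes are translates of one another. Barycenters then reduce to Euclidean averages, and Maurey's sampling argument shows that $k$ classes give relative error at most $1/\sqrt k$.

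We show that unequal covariances change this answer by an explicit factor. If the covariances differ by a ratio of at most $\kappa$, the worst-case error is asymptotic to $\Lambda/\sqrt k$, where $\Lambda\approx\sqrt\kappa/4$ for large $\kappa$. Until $k$ reaches order $\kappa$, the worst-case error stays within a constant factor of the error of not interpolating at all.

### 1.1 Related Work

**Interpolation of several distributions.** Fan and Alvarez-Melis (2023) synthesize datasets along generalized geodesics. Montesuma (2026) uses barycenters across the simplex for data augmentation. Do, Feydy and Mula (2023) study best approximation by barycenters with sparse weights. We give matching worst-case bounds for the error of approximating a Gaussian barycenter in this way.

**Approximate Carathéodory theorems.** The Euclidean bound is due to Maurey (see Pisier, 1981). The closest extension we know is that of Boukhateb, Brunel and Stromme (2026, Theorem 5.26), for spaces with curvature bounded above. Their constant depends on the curvature bound and on the radius of the set. Our hypothesis bounds neither quantity.

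**Empirical Gaussian barycenters.** Le Gouic et al. (2023) prove a dimension-free rate of $1/k$ for the squared error of the barycenter of $k$ sampled measures. For Gaussians, their result requires a condition number close to one. Kroshnin, Spokoiny and Suvorikova (2021) prove limit theorems and dimension-dependent concentration bounds. Chewi et al. (2020) establish a variance inequality and analyze stochastic gradient descent. Altschuler et al. (2021) make that analysis dimension-free, with constants polynomial in the condition number. The iterates of that algorithm are not, in general, barycenters of the sampled classes.

### 1.2 Contributions

We find the exact leading constant $\Lambda^2$ in the approximate Carathéodory theorem for Gaussian barycenters. The upper bound holds for every $\kappa$ and is attained by sampling classes at random. It depends only on how the covariances compare with one another, so all of them may be arbitrarily ill-conditioned. The lower bound allows any classes and any weights to be selected, and it is witnessed by a single Lipschitz loss. The examples with the exact constant have dimension exponential in the number of classes. A second construction gives lower bounds, up to absolute constants, with polynomial dependence of the dimension on $k$.

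The proofs use three classical ideas:

- the matrix Kantorovich inequality (Marshall and Olkin, 1990);
- leave-one-out stability (Bousquet and Elisseeff, 2002);
- the hemispherical Bures geometry of $2\times2$ matrices (Hübner, 1992), which we extend with anticommuting matrices.

## 2 Preliminaries

Write $W$ for the 2-Wasserstein distance and $|\cdot|$ for the Euclidean norm. The classes are $P_i=\mathcal N(m_i,\Sigma_i)$, $1\le i\le N$, on $\mathbb R^d$, with $\Sigma_i\succ0$. Let $\Delta_N$ be the probability simplex, and let $\Delta_{N,k}$ consist of its vectors with at most $k$ nonzero entries.

**Optimal transport between Gaussians.** For $\Sigma\succ0$, put
$$T_i(\Sigma)=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma_i\Sigma^{1/2})^{1/2}\Sigma^{-1/2},$$
so that $T_i\Sigma T_i=\Sigma_i$. The function $f_i(m,\Sigma)=W^2(\mathcal N(m,\Sigma),P_i)$ satisfies (see Bhatia, Jain and Lim, 2019)
$$
\begin{aligned}
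f_i&=|m-m_i|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_i-2\operatorname{tr}(\Sigma^{1/2}\Sigma_i\Sigma^{1/2})^{1/2}\\
&=|m-m_i|^2+\operatorname{tr}\big((I-T_i)\Sigma(I-T_i)\big).
\end{aligned}\tag{1}
$$
Its gradient in $\Sigma$ is $I-T_i$.

**Wasserstein barycenter.** For $\beta\in\Delta_N$, let $B(\beta)$ minimize $F_\beta=\sum_i\beta_iW^2(\cdot,P_i)$. By Agueh and Carlier (2011, Theorem 6.1), $B(\beta)$ is unique and Gaussian. Its mean is $\sum_i\beta_im_i$, and its covariance is the unique positive definite solution of
$$\sum_i\beta_iT_i(\Sigma)=I.\tag{2}$$
We identify a Gaussian with its parameters $(m,\Sigma)$.

**Tangent vectors.** Write a perturbation of $(m,\Sigma)$ as $\xi=(\mu,H)$, where $H=S\Sigma+\Sigma S$ for a unique symmetric $S$. Set
$$\|\xi\|^2=|\mu|^2+\operatorname{tr}(S\Sigma S).$$
The length of a smooth curve in this norm bounds the distance $W$ between its endpoints. Indeed, the flow $\dot z=\mu+S(z-m)$ transports the measures along the curve with $L^2$ speed $\|\xi\|$. By (1) and Cauchy–Schwarz,
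$$|df_i[\xi]|\le2\sqrt{f_i}\,\|\xi\|.\tag{3}$$

**Covariance ratio.** The classes have *covariance ratio at most $\kappa$* if some $G\succ0$ satisfies $G\preceq\Sigma_i\preceq\kappa G$ for all $i$. Throughout,
$$\Lambda=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa},\qquad\text{so that}\qquad \max\{1,\kappa/16\}\le\Lambda^2\le\kappa .$$

## 3 Worst-case interpolation with $k$ classes

### 3.1 Sparse interpolation: loss and distance

A sample from $B(\beta)$ carries the soft label $\beta$. Given the loss $\ell(z,\beta)$ of a fixed model, define
$$R(\beta)=\mathbb E_{z\sim B(\beta)}\,\ell(z,\beta).$$
The full worst-case problem maximizes $R$ over $\Delta_N$. Geodesic augmentation maximizes it over $\Delta_{N,2}$. To compare such searches, fix a target $\alpha\in\Delta_N$ and put $\sigma^2=F_\alpha(B(\alpha))$.

**Definition 3.1 (Sparse interpolation error).** Let
$$\mathcal E(k,\kappa)=\sup\ \min_{\beta\in\Delta_{N,k}}\frac{W^2(B(\beta),B(\alpha))}{\sigma^2}.$$
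The supremum is over all $d$, all $N$, all Gaussian classes with covariance ratio at most $\kappa$, and all $\alpha$ with $\sigma>0$.

Choosing the class nearest to $B(\alpha)$ shows that $\mathcal E(k,\kappa)\le1$. For translates, the classical value is $\mathcal E(k,1)=1/k$.

### 3.2 Sensitivity: how the barycenter responds to its weights

The constant $\Lambda$ enters through the curvature of the objective at its minimizer.

**Proposition 3.2.** *Suppose the covariance ratio is at most $\kappa$. For every $\beta\in\Delta_N$, the Hessian of $F_\beta$ at $B(\beta)$ satisfies*
$$D^2F_\beta[\xi,\xi]\ge\frac2\Lambda\|\xi\|^2 .$$

This bound is local in the space of measures, but it holds at every barycenter. We can therefore integrate it along segments of *weights* without losing the constant.

**Proposition 3.3.** *Suppose the covariance ratio is at most $\kappa$. Let $\alpha,\beta\in\Delta_N$, let $e_i$ be a vertex of $\Delta_N$, and let $0\le t<1$. Then*
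$$(F_\alpha-F_\beta)(B(\beta))-(F_\alpha-F_\beta)(B(\alpha))\ge\frac2\Lambda W^2(B(\alpha),B(\beta)),\tag{4}$$
$$f_i\big(B((1-t)\beta+te_i)\big)\ge(1-t)^{2\Lambda}f_i(B(\beta)).\tag{5}$$

Inequality (4) converts a generalization gap into a distance. Inequality (5) limits how far one additional class can pull the barycenter toward itself. The proofs are in Appendices A.1 and A.2.

## 4 Theoretical analysis

### 4.1 Sampling the classes

**Theorem 4.1.** *Consider Gaussian classes with covariance ratio at most $\kappa$, in any dimension. Draw $k$ indices independently from $\alpha$, and let $\beta_k$ be their empirical distribution. Then*
$$\mathbb E\,W^2(B(\beta_k),B(\alpha))\le e^{3\Lambda/k}\,\frac{\Lambda^2\sigma^2}{k}.$$
*If also $|\ell(z,\beta)-\ell(z',\beta')|\le L|z-z'|+L'|\beta-\beta'|$, then*
$$\max_{\beta\in\Delta_{N,k}}R(\beta)\ge R(\alpha)-\frac{e^{3\Lambda/(2k)}L\Lambda\sigma+L'}{\sqrt k}.$$

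The proof is in Appendix A.3.

### 4.2 Optimizing the weights does not improve the constant

**Theorem 4.2.** *Let $\kappa>1$, $N\ge3$ and $1\le k<N$, and let $d$ be any multiple of $2^{N-2}$. There are $N$ centered Gaussians on $\mathbb R^d$, with covariance ratio at most $\kappa$ and $\operatorname{tr}\Sigma_i=1$, that have the following properties. For uniform $\alpha$, we have $\sigma^2=(\sqrt\kappa-1)^2/(2\kappa+2)$. Put*
$$k'=\frac{k(N-1)}{N-k},\qquad \rho^2=\frac{\Lambda^2\sigma^2}{k'+3\Lambda^2}.$$

*(a) Every $\beta\in\Delta_{N,k}$ satisfies $W(B(\beta),B(\alpha))\ge\rho$.*

*(b) There is a 1-Lipschitz loss $\ell:\mathbb R^d\to[0,\rho]$, independent of the label, such that*
$$\max_{\beta\in\Delta_{N,k}}R(\beta)\le\frac2{\sqrt d},\qquad R(\alpha)\ge\rho-\sqrt{N/d}.$$

The proof is in Appendices A.4 and A.5. Since $k'\to k$ as $N\to\infty$, the two theorems match.

**Corollary 4.3.** *For all $k\ge1$ and $\kappa\ge1$,*
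$$\frac{\Lambda^2}{k+3\Lambda^2}\le\mathcal E(k,\kappa)\le\min\Big\{1,\ e^{3\Lambda/k}\frac{\Lambda^2}{k}\Big\}.$$
*In particular, $\mathcal E(k,\kappa)\asymp\min\{1,\kappa/k\}$ with absolute constants. For $0<\varepsilon\le1/2$, the least $k$ with $\mathcal E(k,\kappa)\le\varepsilon^2$ satisfies*
$$\Lambda^2(\varepsilon^{-2}-3)\le k\le\lceil\Lambda^2\varepsilon^{-2}+3\Lambda\rceil .$$

The last upper bound uses $ke^{-3\Lambda/k}\ge k-3\Lambda$.

**Remark.** Take $N=k+1$ and $\kappa\ge16k^2$ in Theorem 4.2. Then $\rho\ge\sigma/2$. Omitting even one class keeps every barycenter at least $\sigma/2$ from the target, however the other classes are reweighted.

### 4.3 Examples in lower dimension

Some growth of $d$ with $k$ is necessary. At a fixed target, the mean equation and (2) are $d(d+3)/2$ linear conditions on the weights. By Carathéodory's theorem, $d(d+3)/2+1$ classes always represent the target exactly. Polynomial growth is already enough for the Euclidean bound to fail.

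**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge4$, and let $n,k$ be integers with $1\le n\le\sqrt\kappa$ and $k\ge n\sqrt\kappa$. There are $N\le Ck$ centered Gaussians in dimension $d\le C2^nk^4$, with covariance ratio at most $\kappa$, such that for uniform $\alpha$ we have $\sigma>0$ and*
$$W^2(B(\beta),B(\alpha))\ge c\,\frac{n\sqrt\kappa}{k}\,\sigma^2\qquad\text{for every }\beta\in\Delta_{N,k}.$$

The proof is in Appendix A.6. For $k\ge2$, taking $n=1$ and $\kappa=k^2$ gives an error of order $\sigma$ in dimension $O(k^4)$. For $k\ge\kappa$, taking $n=\lfloor\sqrt\kappa\rfloor$ gives the optimal order $\kappa/k$ in dimension $O(2^{\sqrt\kappa}k^4)$.

## 5 Discussion

**What a larger search buys.** With equal covariances, mixing 100 classes reduces the worst-case relative squared error to $0.01$. With $\kappa=10^4$, we have $\Lambda^2\approx650$, and the worst case over all dimensions still exceeds $0.31$. Conversely, once $k$ is much larger than $\kappa$, random sampling attains the optimal worst-case leading constant.

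**Scope.** The results concern exact population barycenters of Gaussian classes. The loss in Theorem 4.2(b) is the hinge loss of an explicit Lipschitz score, as would arise for subpopulations sharing one label. It shows that a model can have almost no loss on every $k$-class interpolation and substantial loss at the center of the simplex. We do not claim that a particular training algorithm produces this model.

## 6 Conclusion and Future Work

For Gaussian classes with covariance ratio at most $\kappa$, approximating every barycenter to relative accuracy $\varepsilon\le1/2$ requires $\Lambda^2(\varepsilon^{-2}+O(1))$ classes in the worst case over dimensions. This quantifies how far pairwise geodesic augmentation can be improved by interpolating more classes.

The joint dependence on dimension remains open. For $k\ge\kappa\ge4$ and $d\ge k^5$ with $k$ large, Theorem 4.4 provides examples in dimension at most $d$ with relative squared error of order $\sqrt\kappa\min\{\sqrt\kappa,\log d\}/k$. We do not know whether this is optimal when $\log d\ll\sqrt\kappa$.

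## Appendix A: Theoretical results

### A.1 Proof of Proposition 3.2

Let $\Sigma$ be the covariance of $B(\beta)$, and write $T_i=T_i(\Sigma)$ and $r=\sqrt\kappa$.

**Step 1: the inverse maps.** Put $A=\Sigma^{-1/2}(\Sigma^{1/2}G\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. The matrix square root is operator monotone, so $A\preceq T_i\preceq rA$. Thus $Y_i=A^{-1/2}T_iA^{-1/2}$ has spectrum in $[1,r]$, which gives
$$Y_i+rY_i^{-1}\preceq(1+r)I.$$
By (2), $\sum_i\beta_iY_i=A^{-1}$. Averaging, and using $1+r-1/t\le(1+r)^2t/4$ for $t>0$, we obtain
$$r\sum_i\beta_iY_i^{-1}\preceq(1+r)I-A^{-1}\preceq\frac{(1+r)^2}{4}A .$$
Conjugating by $A^{-1/2}$ yields
$$\sum_i\beta_iT_i^{-1}\preceq\Lambda I.\tag{6}$$

**Step 2: the Hessian.** Let $\xi=(\mu,H)$ with $H=S\Sigma+\Sigma S$. Let $-R_i$ be the derivative of $T_i$ in direction $H$. Differentiating $T_i\Sigma T_i=\Sigma_i$ gives
$$H=T_i^{-1}R_i\Sigma+\Sigma R_iT_i^{-1}.$$
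Taking traces against $R_i$ and against $S$ gives, respectively,
$$D^2f_i[\xi,\xi]=2|\mu|^2+2\operatorname{tr}(\Sigma R_iT_i^{-1}R_i),\qquad \operatorname{tr}(S\Sigma S)=\operatorname{tr}(\Sigma ST_i^{-1}R_i).$$
Average the second identity with weights $\beta_i$. By Cauchy–Schwarz and (6),
$$
\begin{aligned}
\big(\operatorname{tr}S\Sigma S\big)^2&\le\Big(\sum_i\beta_i\operatorname{tr}(\Sigma ST_i^{-1}S)\Big)\Big(\sum_i\beta_i\operatorname{tr}(\Sigma R_iT_i^{-1}R_i)\Big)\\
&\le\Lambda\operatorname{tr}(S\Sigma S)\sum_i\beta_i\operatorname{tr}(\Sigma R_iT_i^{-1}R_i).
\end{aligned}
$$
Hence $D^2F_\beta[\xi,\xi]\ge2|\mu|^2+(2/\Lambda)\operatorname{tr}(S\Sigma S)$. Since $\Lambda\ge1$, the proposition follows. ∎

### A.2 Proof of Proposition 3.3

The Hessian is nondegenerate and the solution of (2) is unique. By the implicit function theorem, $B$ is therefore smooth along each segment of $\Delta_N$.

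For (4), let $b_t=B((1-t)\alpha+t\beta)$ and $F_t=(1-t)F_\alpha+tF_\beta$. Differentiating the identity $dF_t(b_t)=0$ gives
$$\frac{d}{dt}(F_\alpha-F_\beta)(b_t)=D^2F_t[\dot b_t,\dot b_t]\ge\frac2\Lambda\|\dot b_t\|^2.\tag{7}$$
Integrate, and use $\int_0^1\|\dot b_t\|^2dt\ge W^2(b_0,b_1)$.

For (5), let $b_t=B((1-t)\beta+te_i)$ and $g(t)=f_i(b_t)$. At $b_t$ we have $(1-t)\,dF_\beta+t\,df_i=0$, so $d(F_\beta-f_i)=-df_i/(1-t)$. Applied to this segment, (7) becomes
$$-\frac{g'}{1-t}\ge\frac2\Lambda\|\dot b_t\|^2 .$$
In particular $g'\le0$. By (3),
$$(g')^2\le4g\|\dot b_t\|^2\le\frac{2\Lambda g}{1-t}(-g').$$
Thus $-g'\le2\Lambda g/(1-t)$, so $g(t)(1-t)^{-2\Lambda}$ is nondecreasing. ∎

### A.3 Proof of Theorem 4.1

Let $I_1,I_2,\dots$ be independent with law $\alpha$, and put $b_k=B(\beta_k)$. Define
$$U_k=\mathbb EF_\alpha(b_k)=\mathbb Ef_{I_{k+1}}(b_k),\qquad V_k=\mathbb EF_{\beta_k}(b_k)=\mathbb Ef_{I_k}(b_k).$$
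The last equality holds by exchangeability. Optimality of $b_k$ gives $V_k\le\mathbb EF_{\beta_k}(B(\alpha))=\sigma^2$.

Since $\mathbb E\beta_k=\alpha$, taking expectations in (4) gives
$$\mathbb EW^2(b_k,B(\alpha))\le\frac\Lambda2(U_k-V_k).\tag{8}$$

Apply (5) with $\beta=\beta_k$, $i=I_{k+1}$ and $t=1/(k+1)$. It gives $U_k\le(1+1/k)^{2\Lambda}V_{k+1}$. Using $e^y-1\le ye^y$,
$$U_k-V_{k+1}\le\frac{2\Lambda}{k}e^{2\Lambda/k}\sigma^2 .$$
Optimality of $b_{k+1}$ gives $V_{k+1}\le\mathbb EF_{\beta_{k+1}}(b_k)=(kV_k+U_k)/(k+1)$. Therefore
$$U_k-V_k\le\Big(1+\frac1k\Big)(U_k-V_{k+1})\le\frac{2\Lambda}{k}e^{3\Lambda/k}\sigma^2 .$$
Together with (8), this proves the first claim.

For the second claim, an optimal coupling gives
$$R(\alpha)-R(\beta_k)\le L\,W(b_k,B(\alpha))+L'|\beta_k-\alpha|.$$
Take expectations, and use the first claim and $\mathbb E|\beta_k-\alpha|^2\le1/k$. ∎

### A.4 A family with explicit barycenters

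Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. For $n\ge1$, take the Jordan–Wigner matrices
$$\gamma_0=Z^{\otimes n},\qquad\gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(n-j)}\quad(1\le j\le n).$$
They are symmetric and traceless, they square to $I$, and they anticommute pairwise. Tensoring with an identity matrix realizes them in any dimension $d$ divisible by $2^n$.

For $x\in\mathbb R^{n+1}$ put $\gamma(x)=\sum_jx_j\gamma_j$, so that $\gamma(x)^2=|x|^2I$. For $s>0$ and $|x|<1$, define
$$Q(s,x)=\mathcal N\Big(0,\frac sd\big(I+\gamma(x)\big)\Big),\qquad\eta(x)=\sqrt{1-|x|^2},\qquad\hat x=(x,\eta(x)).$$
Note that $\hat x$ is a unit vector.

**Lemma A.1.** *The transport matrix between two members of this family lies in $\mathcal S=\operatorname{span}\{I,\gamma_0,\dots,\gamma_n\}$. Moreover,*
$$W^2(Q(s,x),Q(t,y))=s+t-2\sqrt{st\,\frac{1+\langle\hat x,\hat y\rangle}{2}}\ \ge\ \frac t4|\hat x-\hat y|^2 .\tag{9}$$

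*Proof.* Choose orthonormal $u,u'$ whose span contains $x$ and $y$. Let $(p_l)$ be an orthonormal basis of the $+1$ eigenspace of $\gamma(u)$. The planes spanned by $p_l$ and $\gamma(u')p_l$ decompose $\mathbb R^d$ orthogonally. On each plane, $\gamma(u)$ and $\gamma(u')$ act as $Z$ and $X$.

The transport matrix acts as the same symmetric $2\times2$ matrix on every plane. It is therefore a combination of $I$, $\gamma(u)$ and $\gamma(u')$.

For a positive $2\times2$ matrix $M$, we have $\operatorname{tr}M^{1/2}=(\operatorname{tr}M+2\sqrt{\det M})^{1/2}$. On each plane, the matrix under the square root in (1) has trace $2st(1+\langle x,y\rangle)/d^2$ and determinant $(st\,\eta(x)\eta(y)/d^2)^2$. Summing over the $d/2$ planes gives the equality in (9). Minimizing over $\sqrt s$ gives the inequality. ∎

Now fix $\kappa>1$ and put
$$a=\frac{\kappa-1}{\kappa+1},\qquad h=\sqrt{1-a^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad\text{so that}\quad\Lambda=\frac{1+h}{2h}.$$
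For unit vectors $v_i$, take the classes $P_i=Q(1,av_i)$. Their covariances have eigenvalues $(1\pm a)/d$, so their covariance ratio is at most $\kappa$.

**Lemma A.2.** *For every $\beta$, the barycenter has the form $B(\beta)=Q(s,x)$, where*
$$\frac{1+h}2\le s\le1,\qquad F_\beta(B(\beta))=1-s,\qquad|x|\le\frac2h\Big|\sum_i\beta_iv_i\Big|.$$
*Moreover, with $w_i=(1+a\langle x,v_i\rangle+h\eta(x))^{-1/2}$,*
$$a\sum_i\beta_iw_iv_i=\frac{h}{\eta(x)}\Big(\sum_i\beta_iw_i\Big)x .\tag{10}$$

*Proof.* By (9), $F_\beta(Q(s,x))=s+1-2\sqrt s\,\Phi(x)$, where
$$\Phi(x)=\sum_i\beta_i\sqrt{\frac{1+a\langle x,v_i\rangle+h\eta(x)}{2}}\le1 .$$
Since $h>0$, the function $\Phi$ has infinite inward slope on the unit sphere. It therefore attains its maximum over the closed ball at an interior point $x$. The equation $\nabla\Phi(x)=0$ is (10).

Set $s=\Phi(x)^2$. Then $s\ge\Phi(0)^2=(1+h)/2$, and $Q(s,x)$ minimizes $F_\beta$ within the family, with value $1-s$.

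The covariances of the family form an open subset of $\mathcal S$. Hence the gradient $I-\sum_i\beta_iT_i$ at this minimizer is orthogonal to $\mathcal S$. It also lies in $\mathcal S$, by Lemma A.1. It is therefore zero, and (2) identifies $Q(s,x)$ as the barycenter.

Finally, write $\bar v=\sum_i\beta_iv_i$. Jensen's inequality gives
$$1+h\le2\Phi(x)^2\le1+a\langle x,\bar v\rangle+h\eta(x).$$
Thus $|x||\bar v|\ge h(1-\eta(x))\ge h|x|^2/2$. ∎

### A.5 Proof of Theorem 4.2

Take $n=N-2$. Let $v_1,\dots,v_N\in\mathbb R^{N-1}$ be the unit vertices of a centered regular simplex. For uniform $\alpha$, Lemma A.2 gives $x=0$, and its proof gives $s=\Phi(0)^2$. Hence
$$B(\alpha)=Q\Big(\frac{1+h}2,0\Big),\qquad\sigma^2=\frac{1-h}2 .$$

**Step 1: distance.** Let $\beta\in\Delta_{N,k}$ and $B(\beta)=Q(s,x)$, and write $\eta=\eta(x)$. By (10),
$$\frac x\eta=\frac ah\sum_i\lambda_iv_i$$
for a probability vector $\lambda$ with the same support as $\beta$. Since $\langle v_i,v_j\rangle=-1/(N-1)$ for $i\ne j$,
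$$\Big|\sum_i\lambda_iv_i\Big|^2=\frac{N|\lambda|^2-1}{N-1}\ge\frac1{k'} .$$
Put $y=a^2/(h^2k')$. Then $\eta^{-2}=1+|x|^2/\eta^2\ge1+y$, so
$$1-\eta\ge\frac{y}{1+y+\sqrt{1+y}}\ge\frac{2y}{4+3y}.$$
Also $\frac{1+h}{1-h}\cdot\frac y4=\frac{\Lambda^2}{k'}$, and in particular $y/4\le\Lambda^2/k'$. It follows that
$$\frac{(1+h)(1-\eta)}4\ge\sigma^2\,\frac{\Lambda^2/k'}{1+3y/4}\ge\rho^2.\tag{11}$$
By (9), the left side is at most $W^2(B(\beta),B(\alpha))$. This proves (a).

**Step 2: the loss.** For a unit vector $u$, let $\Pi_u^\pm=(I\pm\gamma(u))/2$. These are complementary orthogonal projections of rank $d/2$. Define
$$g_u(z)=\frac{|\Pi_u^+z|-|\Pi_u^-z|}{\sqrt2},\qquad g=\max_{|u|=1}g_u,\qquad\ell=(\rho-g)_+ .$$
Each $g_u$ is 1-Lipschitz, and $g_{-u}=-g_u$. Hence $\ell$ is 1-Lipschitz with values in $[0,\rho]$.

**Step 3: sparse barycenters.** Let $z\sim Q(s,x)$ as in Step 1, and take $u=x/|x|$. The vector $\Pi_u^\pm z$ is an isotropic Gaussian on a subspace of dimension $d/2$, with coordinate variance $\nu_\pm=s(1\pm|x|)/d$. For any such vector $Y$ with coordinate variance $\nu$,
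$$\mathbb E\big(|Y|-\sqrt{\mathbb E|Y|^2}\big)^2\le\frac{\operatorname{Var}|Y|^2}{\mathbb E|Y|^2}=2\nu .$$
So $g_u(z)$ differs in $L^1$ by at most $\sqrt{\nu_+}+\sqrt{\nu_-}\le2/\sqrt d$ from the number
$$\frac{\sqrt s}{2}\Big(\sqrt{1+|x|}-\sqrt{1-|x|}\Big)=\sqrt{\frac{s(1-\eta)}2}.$$
This number is at least $\rho$, by (11) and $s\ge(1+h)/2$. Since $g\ge g_u$, we get $R(\beta)\le2/\sqrt d$.

**Step 4: the full barycenter.** Put $q(z)=(z^\top\gamma_jz)_j$. For $z\neq0$,
$$g_u(z)=\frac{\langle u,q(z)\rangle}{\sqrt2\,(|\Pi_u^+z|+|\Pi_u^-z|)}\le\frac{|q(z)|}{\sqrt2\,|z|}.$$
Under $B(\alpha)$, the direction $\theta=z/|z|$ is uniform and independent of $|z|$, and $\mathbb E|z|^2\le1$. Since $\mathbb E(\theta^\top\gamma_j\theta)^2=2/(d+2)$, we get $\mathbb Eg^2\le N/d$. Hence $R(\alpha)\ge\rho-\sqrt{N/d}$, which proves (b). ∎

### A.6 Proof of Theorem 4.4

We take products of many copies of the family in Appendix A.4, arranged so that no sparse weight vector is accurate on most copies. Below, $c$ and $C$ denote absolute constants. Since $\kappa\ge4$, we have $a\ge3/5$ and $\kappa^{-1/2}\le h\le2\kappa^{-1/2}$.

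**Step 1: construction.** Rounding down changes only the constants, so assume that $n$ is a power of two. Let $N$ be a power of two with $C_1k\le N<2C_1k$, where the absolute constant $C_1\ge2$ is chosen at the end. Then $2n$ divides $N$.

Index the classes by the field $\mathbb F_N$. Use one block of dimension $2^n$ for each polynomial $p$ of degree at most three over $\mathbb F_N$. The total dimension is $2^nN^4$. Write $\mathbb E$ for the average over blocks.

The values $p(i)$ are uniform and 4-wise independent (Joffe, 1974). Compose them with a fixed map having fibers of equal size. This gives 4-wise independent uniform pairs
$$(\zeta_i,j_i)\in\{\pm1\}\times\{1,\dots,n\}.$$
Also fix signs $\epsilon_i$, the same in all blocks, with $\sum_i\epsilon_i=0$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. In each block, put
$$v_i=\epsilon_i\sqrt{1-\varphi^2}\,e_0+\varphi\,\zeta_ie_{j_i},\qquad\varphi^2=n/\sqrt\kappa .$$
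Let $P_i$ be the product over blocks of $Q(1,av_i)$. These classes are distinct, and their covariance ratio is at most $\kappa$.

Both (1) and (2) decouple over blocks. Let $x(\beta)$ denote the parameter of $B(\beta)$ in a block. By Lemma A.2, each block has $s\ge1/2$ and contributes at most $1/2$ to $\sigma^2$. So (9) gives
$$\frac{W^2(B(\beta),B(\alpha))}{\sigma^2}\ge\frac14\,\mathbb E|x(\beta)-x(\alpha)|^2.\tag{12}$$

**Step 2: moments.** With $\bar e=\frac1n\sum_{j=1}^ne_j$, define
$$A=\sum_i\beta_i\zeta_ie_{j_i},\qquad A'=\sum_i\beta_i\epsilon_i\zeta_ie_{j_i},\qquad M=\sum_i\beta_i(e_{j_i}-\bar e).$$
Each is a $\beta$-weighted sum of 4-wise independent centered vectors of norm at most one. Expanding the powers gives
$$\mathbb E|A|^2=|\beta|^2,\qquad\mathbb E|A|^4,\ \mathbb E|A'|^4,\ \mathbb E|M|^4\le3|\beta|^4.\tag{13}$$
For the uniform weights $\alpha$, we have $\sum_i\alpha_iv_i=\varphi A$. Lemma A.2 then gives
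$$\mathbb E|x(\alpha)|^2\le\frac{4\varphi^2}{h^2N}\le\frac{4n\sqrt\kappa}{N}.\tag{14}$$

**Step 3: an inequality in each block.** Write $x=x(\beta)$ and $D=|A|+|A'|+|M|+(n\sqrt\kappa)^{-1/2}$. We claim that
$$|A|\le C|x|D.\tag{15}$$
This is immediate if $|x|\ge1/2$, so assume $|x|<1/2$.

On $[-1/2,1/2]$, the function $\omega(y)=(1+h\eta(x)+ay)^{-1/2}$ takes values in $[c,C]$ and is $C$-Lipschitz. Put $t=\sqrt{1-\varphi^2}\,x_0$ and $\omega_\pm=(\omega(t)\pm\omega(-t))/2$. The coefficients in (10) are $w_i=\omega(\epsilon_it+\varphi\zeta_ix_{j_i})$. Therefore
$$w_i=\omega_++\epsilon_i\omega_-+r_i,\qquad\omega_+\ge c,\quad|\omega_-|\le C|x|,\quad|r_i|\le C\varphi|x_{j_i}|.$$
Projecting (10) onto $\operatorname{span}(e_1,\dots,e_n)$ gives
$$a\varphi\,\Big|\omega_+A+\omega_-A'+\sum_i\beta_ir_i\zeta_ie_{j_i}\Big|\le Ch|x| .$$
For each $j$, the total weight of the indices with $j_i=j$ is at most $1/n+|M|$. The last sum therefore has norm at most $C\varphi(1/n+|M|)|x|$. Since $\varphi\le1$,
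$$|A|\le C|x|\big(|A'|+|M|+\varphi/n+h/\varphi\big).$$
Both $\varphi/n$ and $h/\varphi$ are at most $2(n\sqrt\kappa)^{-1/2}$, which proves (15).

**Step 4: averaging.** Multiply (15) by $|A|$, average over blocks, and apply Cauchy–Schwarz and (13):
$$|\beta|^4=(\mathbb E|A|^2)^2\le C\,\mathbb E|x|^2\;\mathbb E\big[|A|^2D^2\big]\le C\,\mathbb E|x|^2\Big(|\beta|^4+\frac{|\beta|^2}{n\sqrt\kappa}\Big).$$
For $\beta\in\Delta_{N,k}$ we have $|\beta|^2\ge1/k$. Since $k\ge n\sqrt\kappa$, it follows that
$$\mathbb E|x(\beta)|^2\ge c_0\,\frac{n\sqrt\kappa}{k},$$
where $c_0>0$ is absolute and does not depend on $C_1$.

Choose $C_1\ge16/c_0$. Then (14) is at most a quarter of this lower bound. The triangle inequality in $L^2$ gives
$$\mathbb E|x(\beta)-x(\alpha)|^2\ge\frac{c_0\,n\sqrt\kappa}{4k},$$
and (12) completes the proof. ∎
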